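# How Many Cuts Can a Recombining Scenario Tree Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a recombining scenario tree, Nested Benders Decomposition shares cuts among all nodes with the same subtree. We study how much this saves in the worst case. We consider linear programs with complete recourse, $r\ge2$ state variables, $q\ge2$ branches at every stage, stage problems of bounded size, and a bounded number (at least two) of subtrees per stage.

On a binary tree with $N$ scenarios, the worst-case number of shared cuts needed to prove optimality is of exact order $N/(\log N)^{1.440\ldots}$ for $r=2$, and $N/\log N$ for $r\ge3$. The first exponent is $\log2/\log\varphi$, where $\varphi$ is the golden ratio. More generally, we find the exact order whenever $q\le r-1$ or $q\ge2r-2$. In the remaining cases our bounds differ in the power of $\log N$. The results follow from corresponding bounds on the number of affine pieces of the cost-to-go functions.

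**Keywords.** Multistage Stochastic Programming, Cut Sharing, Recombining Scenario Trees, Lower Bounds

**AMS subject classification.** 90C15, 90C60, 49M27, 52B05

## Introduction

Nested Benders Decomposition [2] keeps a cutting plane model of the cost-to-go function at every node of a scenario tree. Nodes with the same future can use a common model [5, 10]. Küchler and Vigerske [6] build a method on this fact. They construct trees with few different subtrees per stage, so that the number of functions to be approximated is linear in the horizon. The number of control points at which these functions are evaluated still grows exponentially. They reduce it by thinning, at the price of an approximation error.

Many control points need not require many cuts, since a single cut serves all points in one region of linearity. The value of recombination for exact solution therefore depends on two competing quantities: the control points multiply forward in time, and the regions multiply backward in time. We compare them for stage problems of bounded size with complete recourse, on trees that branch at every stage.

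For binary trees, which are the ones used in [6], we obtain the exact order for every state dimension $r\ge2$. With $s$ stages to go, the largest possible number of regions is $\exp(\Theta(\varphi^s))$ for $r=2$, where $\varphi=(1+\sqrt5)/2$, and $\exp(\Theta(2^s))$ for $r\ge3$. Consequently, sharing always reduces the number of cuts needed by a factor of order $(\log N)^{1.440\ldots}$ or $\log N$, respectively, and on some programs it achieves no more. Similar results hold for $q$ branches, with a gap when $r\le q\le2r-3$. The lower bounds concern every valid system of cuts, so no sequencing protocol, thinning rule or choice of dual solutions can avoid them.

Earlier complexity results for such methods mostly count iterations as a function of the accuracy $\varepsilon$, cf. [7, 8, 15]. Among these, the closest is the lower bound of Zhang and Sun [15], of order $\varepsilon^{-(r-2)/2}$ for convex problems. It concerns a particular class of algorithms, and its stage costs become more complicated as $\varepsilon$ decreases. The regions of linearity are described through chamber complexes in [3], and exact value functions for a single storage are computed in [4]. We know of no earlier determination of the growth rates above.

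Our examples use two known ideas. The approximation of a parabola by sawtooth functions is taken from Yarotsky [14]; see [1] for folding by linear constraints. Nested zigzags underlie the large planar sections of zonotopes of Rörig, Witte and Ziegler [12]. What we add is a construction that reproduces itself from stage to stage with a prescribed number of branches, and an upper bound that detects when branches are scarce.

Section 1 states the model and the main result. The upper bounds are proved in Section 2 and the lower bounds in Section 3. Section 4 contains two examples, and Section 5 lists what remains open.

# 1 Problem Formulation

## 1.1 Linear programs on recombining trees

We fix positive integers $r,q,m,L$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on these four numbers.

A *recombining tree* with $T$ stages has sets $\Lambda_0=\{o\},\Lambda_1,\dots,\Lambda_T$ of at most $m$ nodes each. Every node $\lambda\in\Lambda_t$ with $t<T$ has $q$ outgoing branches. A branch $e$ has a probability $p_e>0$, a successor $\lambda(e)\in\Lambda_{t+1}$, and a stage cost
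$$c_e:\mathbb R^r\times\mathbb R^r\to\mathbb R\cup\{\infty\}$$
for moving from the old state to the new one. Different branches may have the same successor, and every node is reachable from $o$. The unfolded tree has $N=q^T$ scenarios. We call $s=T-t$ the *level* of the nodes in $\Lambda_t$.

The cost-to-go functions vanish at level $0$ and satisfy
$$
\mathcal Q_\lambda=\sum_e f_e,\qquad f_e(x):=p_e\min_y\big[c_e(x,y)+\mathcal Q_{\lambda(e)}(y)\big], \tag{1}
$$
where $e$ runs over the branches of $\lambda$. For a given initial state $x^0$, the optimal value is $v=\mathcal Q_o(x^0)$.

**Assumption 1.** *For every branch $e$:*

*(i) The epigraph of $c_e$ is a linear image of a polyhedron defined by linear equations and at most $L$ inequalities.*

*(ii) For every $x\in\mathbb R^r$, the set $\{y:c_e(x,y)<\infty\}$ is nonempty and bounded.*

Part (i) says that a stage is a linear program of bounded size, possibly with local variables. A bounded number of time steps without branching can be merged into one such stage. Part (ii) is complete recourse with bounded decisions. It makes all functions in (1) real-valued, convex and polyhedral. Coefficients and probabilities are arbitrary and may depend on the stage.

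## 1.2 Shared cuts

A *cut system* assigns a nonempty finite set of affine functions to each node of $\Lambda_1,\dots,\Lambda_{T-1}$. As in [6], we write $\mathcal Q^{LC}_\lambda$ for their maximum, with $\mathcal Q_\lambda^{LC}=0$ at level $0$. The cuts must be valid for the master problems:
$$
\mathcal Q^{LC}_\lambda(x)\le\mathcal Q^L_\lambda(x):=\sum_ep_e\min_y\big[c_e(x,y)+\mathcal Q^{LC}_{\lambda(e)}(y)\big]\quad\text{for all }x. \tag{2}
$$
Backward induction gives $\mathcal Q^{LC}_\lambda\le\mathcal Q_\lambda$, so $v^L:=\mathcal Q^L_o(x^0)$ is a lower bound on $v$. The system is an *$\varepsilon$-certificate* if $v-v^L\le\varepsilon$.

Start Nested Benders Decomposition from bounds that satisfy (2). Then the cuts generated up to any time form a cut system, with or without thinning. In the algorithm of [6], every new cut costs the solution of a master problem.

Among all programs satisfying Assumption 1, let

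- $P(s)$ be the largest number of affine pieces of a cost-to-go function at level $s$;
- $K(T)$ be the least number such that every program with $T$ stages has a $0$-certificate with at most $K(T)$ cuts.

Without sharing, there is a separate model at each inner node of the unfolded tree, so the number of cuts is at least of order $N$.

For $r,q\ge2$ define
$$
\beta(r,q):=\begin{cases}
q,&q\le r-1,\\[2pt]
\dfrac{r-1+\sqrt{(r-1)^2+4(q-r+1)}}2,&r\le q\le2r-2,\\[6pt]
r,&q\ge2r-1.
\end{cases}
$$
Put $\beta:=\beta(r,q)$. Let $\bar\beta:=\beta(r,2r-2)$ if $r\le q\le2r-3$, and $\bar\beta:=\beta$ otherwise. Finally, set $\gamma:=\log q/\log\beta$ and $\bar\gamma:=\log q/\log\bar\beta$.

**Theorem 1.** *Let $r,q,m\ge2$, and let $L$ be sufficiently large in terms of $r$. Then, for all large $s$ and $T$,*
$$
\exp(c\beta^s)\le P(s)\le\exp(C\bar\beta^s),\qquad
\frac{cN}{(\log N)^{\gamma}}\le K(T)\le\frac{CN}{(\log N)^{\bar\gamma}}.
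$$
*Moreover, for every large $T$ there is a program satisfying Assumption 1 on which, for all $\varepsilon>0$, every $\varepsilon$-certificate has at least*
$$
c\min\big\{N/(\log N)^\gamma,\ \varepsilon^{-r/2}\big\}
$$
*cuts at a single node.*

The orders of $\log P(s)$ and $K(T)$ are thus determined whenever $q\le r-1$ or $q\ge2r-2$. This includes all cases with $q=2$ or $r=2$.

| $r$ | $q$ | $\beta=\bar\beta$ | order of $K(T)$ |
|---|---|---|---|
| $2$ | $2$ | $(1+\sqrt5)/2$ | $N/(\log N)^{1.440\ldots}$ |
| $\ge3$ | $2$ | $2$ | $N/\log N$ |
| $2$ | $\ge3$ | $2$ | $N/(\log N)^{\log_2q}$ |
| $3$ | $4$ | $1+\sqrt3$ | $N/(\log N)^{1.379\ldots}$ |

Table 1: Some cases in which the bounds match.

# 2 Upper bounds

In Section 2.1 we follow the regions of linearity through one stage, which gives the base $\min\{r,q\}$. Section 2.2 lowers this base when $r\le q\le2r-2$. Section 2.3 turns the result into a certificate.

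## 2.1 Flats and walls

Let $f$ be a proper convex polyhedral function and $x\in\operatorname{dom}f$. Let $U_f(x)$ be the space of directions $h$ for which $\langle\pi,h\rangle$ is constant over $\pi\in\partial f(x)$. Equivalently, $f$ is finite and affine on $[x-\delta h,x+\delta h]$ for some $\delta>0$. We call
$$A_f(x):=x+U_f(x)$$
the *flat* of $f$ at $x$.

The smallest face of $\operatorname{epi}f$ containing $(x,f(x))$ determines both $A_f(x)$ and $\partial f(x)$. Subdifferentials of polyhedral functions add [11, Thm. 23.8], so
$$
A_{f+g}(x)=A_f(x)\cap A_g(x). \tag{3}
$$

Now let $f$ be real-valued on $\mathbb R^r$. Its flats of dimension $r-1$ are called *walls*, and those of dimension $0$ *vertices*. The walls are the hyperplanes spanned by the facets of the regions of linearity. Hence a flat of codimension $k$ is an intersection of $k$ walls, and $\partial f$ is constant on each face of the arrangement of walls.

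It follows that a function with at most $w\ge1$ walls has $O(w^k)$ flats of codimension at most $k$. It also has $O(w^r)$ different subdifferentials, and in particular $O(w^r)$ affine pieces.

Let $S(f)$ be the largest number of vertices $x$ for which $\partial f(x)$ meets one fixed straight line.

**Lemma 2.** *Let $V:\mathbb R^r\to\mathbb R$ be convex and polyhedral with at most $w\ge1$ walls. Let $c_e$ satisfy Assumption 1, and put $f(x)=\min_y[c_e(x,y)+V(y)]$.*

*(i) The function $f$ has at most $2^L$ times as many flats as $V$, and at most $2^L$ times as many different subdifferentials.*

*(ii) If $r\ge2$, the walls of $f$ can be divided into $O(w^{r-1})$ "old" walls and at most $2^LS(V)$ "new" walls. Further, there are at most $2^L$ straight lines such that $\partial f(x)$ lies in one of them whenever $A_f(x)$ is a new wall.*

*Proof.* For each $x$, fix a point $y$ in the relative interior of the set of minimizers. Let $\Phi$ be the smallest face of $\operatorname{epi}c_e$ containing $(x,y,c_e(x,y))$. By Assumption 1(i), there are at most $2^L$ possible faces. The face $\Phi$ determines the sets
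$$A=A_{c_e}(x,y),\qquad U=U_{c_e}(x,y),\qquad D=\partial c_e(x,y).$$
Let $\mathrm{pr}_1,\mathrm{pr}_2$ be the projections of $\mathbb R^r\times\mathbb R^r$ onto its factors. We claim that
$$
\partial f(x)=\{\pi:(\pi,-\sigma)\in D\text{ for some }\sigma\in\partial V(y)\}, \tag{4}
$$
$$
A_f(x)=\mathrm{pr}_1\big(A\cap(\mathbb R^r\times A_V(y))\big). \tag{5}
$$

Put $g(x,y)=c_e(x,y)+V(y)$. Then $\pi\in\partial f(x)$ if and only if $(\pi,0)\in\partial g(x,y)$. This gives (4), for any minimizer $y$, and also the inclusion $\mathrm{pr}_1U_g(x,y)\subset U_f(x)$.

Conversely, let $f$ be affine on $[x-h,x+h]$, with minimizers $y^\pm$ at the endpoints. Then $y^0=(y^++y^-)/2$ is a minimizer at $x$. By the choice of $y$, we have $y=\theta y^0+(1-\theta)y^1$ for some minimizer $y^1$ and some $\theta\in(0,1]$. The two points
$$\theta(x\pm h,y^\pm)+(1-\theta)(x,y^1)$$
have midpoint $(x,y)$, and the mean of their $g$-values is at most $f(x)=g(x,y)$. So $g$ is affine between them, and $h\in\mathrm{pr}_1U_g(x,y)$. Together with (3), this proves (5). Part (i) follows from (4) and (5).

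Call a wall old if it equals $A_f(x)$ for some $x$ such that $y$ is not a vertex of $V$, or such that $\mathrm{pr}_2A\ne\mathbb R^r$. If $y$ is not a vertex, there are $O(w^{r-1})$ choices for $A_V(y)$. If $y$ is a vertex and $\mathrm{pr}_2A\neq\mathbb R^r$, then $y$ lies in a hyperplane that depends only on $\Phi$. It is the intersection of this hyperplane with $r-1$ walls of $V$, which again leaves $O(w^{r-1})$ choices. By (5), there are $O(w^{r-1})$ old walls.

Suppose now that $A_f(x)$ is any other wall. Then $y$ is a vertex and $\mathrm{pr}_2U=\mathbb R^r$. By (5), the space $U\cap(\mathbb R^r\times\{0\})$ has dimension $r-1$. Thus $\dim U=2r-1$, and $D$ lies in a line.

Hence $\mathrm{pr}_1D$ and $-\mathrm{pr}_2D$ lie in lines that depend only on $\Phi$. By (4), the first of these contains $\partial f(x)$ and the second meets $\partial V(y)$. For given $\Phi$ there are therefore at most $S(V)$ choices of $y$, and $(\Phi,y)$ determines the wall. □

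The factors $p_e$ in (1) can be absorbed into $c_e$ and $V$, so the lemma applies to each $f_e$.

**Proposition 3.** *If $r,q\ge2$, then $\log P(s)=O(\min\{r,q\}^s)$.*

*Proof.* Let $k=\min\{r,q\}$, and let $n_s$ be the largest number of flats of a cost-to-go function at level $s$. By (3), a flat of $\sum_ef_e$ is an intersection of flats of at most $k$ summands. Lemma 2(i) gives
$$n_{s+1}\le(q2^Ln_s)^k,\qquad n_0=1.$$
Hence $\log n_s=O(k^s)$, and $P(s)=O(n_s^r)$. □

## 2.2 Trees with few branches

A vertex of a sum can be identified by $r$ walls. If all of them are new, it can also be identified by gradients of the remaining summands. When there are few branches, the second description is shorter.

**Lemma 4.** *Let $r\ge2$ and $q\le2r-2$. Let $V=\sum_{e=1}^qf_e$, where each $f_e$ has at most $w$ walls and arises, as in Lemma 2, from a function with at most $w'$ walls. If $1\le w'\le w$, then*
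$$
S(V)=O\big((ww')^{r-1}+w\,(w')^{r(r-2)}\big).
$$

*Proof.* We begin with an observation on a single $f_e$ and a fixed line $\Gamma_e$. Consider the subdifferentials of $f_e$ that are nondegenerate segments in $\Gamma_e$. They have disjoint relative interiors, since the subdifferentials form a polyhedral complex. So each point of $\Gamma_e$ lies in at most two of them.

Each such segment determines its wall, namely the set on which the two affine pieces belonging to its endpoints agree. Different segments belong to different walls. To see this, let $x,x'$ lie on the same wall, normal to $\Gamma_e$, and let both subdifferentials lie in $\Gamma_e$. Then $\langle\pi-\pi',x-x'\rangle=0$ for all $\pi\in\partial f_e(x)$ and $\pi'\in\partial f_e(x')$. Both subgradient inequalities between $x$ and $x'$ are therefore equalities, which gives $\partial f_e(x)=\partial f_e(x')$. Thus there are at most $w$ such segments.

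Now fix a line $\Gamma$ with direction $g$, and let $x$ be a vertex of $V$ with $\partial V(x)\cap\Gamma\ne\emptyset$. By (3), the walls of the summands through $x$ intersect only in $x$. We distinguish three cases.

*Case 1: some $A_{f_e}(x)$ has codimension at least two.* By Lemma 2(i), there are $O((w')^r)$ such flats. At most $r-2$ further walls determine $x$. This gives $O((w')^rw^{r-2})=O((ww')^{r-1})$ vertices.

*Case 2: some $A_{f_e}(x)$ is an old wall.* This wall and $r-1$ further walls determine $x$. This gives $O((ww')^{r-1})$ vertices.

*Case 3: every $A_{f_e}(x)$ is either $\mathbb R^r$ or a new wall.* Let $J$ be the set of indices of the second kind. For $e\notin J$, the set $\partial f_e(x)$ is a point. For $e\in J$, it is a segment in one of the lines of Lemma 2(ii). Call this line $\Gamma_e$ and its direction $n_e$. Since $x$ is a vertex, the vectors $n_e$, $e\in J$, span $\mathbb R^r$.

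Choose an extreme point $(\sigma_e)$ of the nonempty polytope
$$
\Big\{(\sigma_e)_{e\le q}:\ \sigma_e\in\partial f_e(x),\ \sum_e\sigma_e\in\Gamma\Big\}.
$$
The directions $n_e$ for which $\sigma_e$ is interior to its segment are linearly independent modulo $g$. Otherwise the point could be moved in two opposite directions within the polytope.

Extend these indices to a set $I\subset J$ such that $(n_e)_{e\in I}$ is a basis of $\mathbb R^r/\mathbb Rg$. Then choose $e_0\in J$ such that $(n_e)_{e\in I\cup\{e_0\}}$ is a basis of $\mathbb R^r$. There are $O(1)$ possibilities for $J$, $I$, $e_0$ and the lines $\Gamma_e$. We fix them and count the remaining choices.

- There are $q-r\le r-2$ indices outside $I\cup\{e_0\}$. For each of them, $\sigma_e$ is an extreme point of $\partial f_e(x)$, and hence the gradient of an affine piece. By Lemma 2(i), it has $O((w')^r)$ possible values.
- The point $\sigma_{e_0}$ is an endpoint of a segment in $\Gamma_{e_0}$. It has at most $2w$ possible values.
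- The points $\sigma_e\in\Gamma_e$, $e\in I$, are then determined by the condition $\sum_e\sigma_e\in\Gamma$.

For each $e\in I\cup\{e_0\}$, the point $\sigma_e$ leaves at most two possibilities for the wall $A_{f_e}(x)$. These $r$ walls determine $x$. Case 3 therefore contributes $O(w(w')^{r(r-2)})$ vertices. □

**Proposition 5.** *If $2\le r\le q\le2r-2$, then $\log P(s)=O(b^s)$ with $b=\beta(r,2r-2)$.*

*Proof.* Let $w_s$ be one plus the largest number of walls of any function $\mathcal Q_\lambda$ at level at most $s$, or of any of its summands $f_e$. By (3), a wall of a sum is a wall of a summand. Lemmas 2 and 4, together with $r(r-2)\le(r-1)^2$, give
$$
w_{s+1}\le C\max\big\{(w_sw_{s-1})^{r-1},\ w_sw_{s-1}^{(r-1)^2}\big\},\qquad s\ge1,
$$
for some $C\ge1$. Hence $h_s:=\log(Cw_s)$ satisfies
$$
h_{s+1}\le\max\big\{(r-1)(h_s+h_{s-1}),\ h_s+(r-1)^2h_{s-1}\big\}.
$$
By definition, $b^2=(r-1)(b+1)$ and $b>r-1$. Therefore
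$$b^2-b-(r-1)^2=(r-2)(b-r+1)\ge0.$$
So a bound $h_s\le C'b^s$ that holds for $s=0,1$ holds for all $s$. Finally, $P(s)=O(w_s^r)$. □

Propositions 3 and 5 prove the upper bound on $P(s)$ in Theorem 1.

## 2.3 From pieces to cuts

Close to the horizon we store all affine pieces. At earlier stages, one cut for each node of the unfolded tree is enough.

**Proposition 6.** *For $r,q\ge2$ and large $T$, we have $K(T)\le CN/(\log N)^{\bar\gamma}$.*

*Proof.* Fix an optimal policy. To each node $\nu$ of the unfolded tree, with representative $\lambda$ and optimal state $x$, we assign an affine function $\ell_\nu$ that supports $\mathcal Q_\lambda$ at $x$. At the root the choice is arbitrary.

Suppose $\ell_\nu$ has slope $\pi$, and let $y_e$ be the optimal states at the children of $\nu$. By the sum rule and (4), there are $\pi_e$ and $\sigma_e$ with
$$
\pi=\sum_ep_e\pi_e,\qquad(\pi_e,-\sigma_e)\in\partial c_e(x,y_e),\qquad\sigma_e\in\partial\mathcal Q_{\lambda(e)}(y_e).
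$$
Give the child $\nu e$ the supporting function with slope $\sigma_e$. The subgradient inequality for $c_e$ then yields
$$
\ell_\nu(\cdot)\le\sum_ep_e\min_y[c_e(\cdot,y)+\ell_{\nu e}(y)]. \tag{6}
$$

Let $1\le s<T$. At levels up to $s$, take all affine pieces of $\mathcal Q_\lambda$ as cuts. At higher levels, take the functions $\ell_\nu$. By (6), this is a cut system, and $v^L\ge\ell_o(x^0)=v$. Its size is at most
$$q^{T-s}+mT\exp(C\bar\beta^s).$$
Choose the largest $s$ with $\exp(C\bar\beta^s)\le\sqrt N$. Then $\bar\beta^s\ge cT$, so $q^s\ge(cT)^{\bar\gamma}$, and the claim follows. □

**Remark 7.** *For $r=1$, the proof of Proposition 3 gives $P(s)\le C^s$. Taking $s$ proportional to $T$ then gives $K(T)=O(N^{1-\eta})$ for some $\eta>0$. So at least two state variables are needed for the behaviour in Theorem 1.*

# 3 Generation of worst-case programs

The last $O(\log T)$ stages of our program produce a very fine interpolant of a parabola. The earlier stages spread the control points over its pieces.

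## 3.1 Refining a parabola

Let $\psi$ be the even, $1$-periodic function with $\psi(t)=t(1-t)$ on $[0,1]$. For a positive integer $M$ put
$$
F_M(x):=x^2-x+\psi(Mx)/M^2,\qquad x\in[0,1],
$$
and $F_M:=\infty$ elsewhere. This is the piecewise linear interpolant of $x^2-x$ at the points $k/M$. It is convex, has $M$ pieces, and is $1$-Lipschitz on $[0,1]$. Moreover, $F_1=0$ on $[0,1]$.

A convex polyhedral function $G$ with domain in $[0,1]^2$ is called a *refiner of order $W$* if
$$
\min_y\big[G(x,y)+W^{-2}F_M(y)\big]=F_{WM}(x)\qquad\text{for all }M\ge1,\ x\in[0,1].
$$
Let $G$ and $G'$ be refiners of orders $W$ and $W'$. Applying the definition twice shows that
$$
(x,z)\mapsto\min_y\big[G(x,y)+W^{-2}G'(y,z)\big] \tag{7}
$$
is a refiner of order $WW'$.

The next lemma converts two copies of an interpolant into a refiner.

**Lemma 8.** *For every positive integer $W$, the function*
$$
G(x,y)=\tfrac12F_W\Big(x+\frac y{2W}\Big)+\tfrac12F_W\Big(x-\frac y{2W}\Big)-\frac y{4W^2},\qquad(x,y)\in[0,1]^2,
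$$
*is a refiner of order $2W$.*

*Proof.* Let $y_0\in[0,1]$ be the distance from $2Wx$ to the even integers. Thus $Wx=k\pm y_0/2$ for an integer $k\in[0,W]$. The two numbers $Wx\pm y_0/2$ lie in $[0,W]$, so $G(x,y_0)<\infty$.

Since $\psi$ is even and periodic, for $y\in[0,1]$ we have
$$
\psi\Big(Wx+\frac y2\Big)+\psi\Big(Wx-\frac y2\Big)
=\psi\Big(\frac{y+y_0}2\Big)+\psi\Big(\frac{|y-y_0|}2\Big)
=\max\{y,y_0\}-\frac{y^2+y_0^2}2 .
$$
Insert this into the definition of $G$ and use $\psi(2Wx)=y_0-y_0^2$. On the domain of $G$, we obtain
$$
G(x,y)=F_{2W}(x)+\frac{|y-y_0|}{4W^2}.
$$

As $F_M$ is $1$-Lipschitz, $G(x,y)+F_M(y)/(4W^2)$ is minimal at $y=y_0$. The minimum equals
$$x^2-x+\frac{\psi(My_0)}{(2WM)^2}.$$
This is $F_{2WM}(x)$, because $My_0\equiv\pm2WMx\pmod1$. □

## 3.2 The last stages

We describe stage costs whose domains lie in $[0,1]^r\times[0,1]^r$. Complete recourse is restored afterwards by the usual exact penalty.

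**Lemma 9.** *Let all $c_e$ be convex and polyhedral with nonempty compact domains. Replace them by*
$$\tilde c_e(x,y)=\min_{x'}\big[c_e(x',y)+B\|x-x'\|_1\big].$$
*Then Assumption 1(ii) holds, and each stage needs $O(r)$ additional inequalities. If $B$ is large, every $\mathcal Q_\lambda$ is unchanged wherever it was finite.*

*Proof.* Only the last claim needs an argument. Unfold the subtree of $\lambda$, and shift the incoming state on each branch $\nu$ by a vector $h_\nu$. The optimal value $\Psi(x,h)$ is a proper polyhedral function, so it is Lipschitz on its domain. The new cost-to-go function is
$$\min_h\Big[\Psi(x,h)+B\sum_\nu\mathbb P[\nu]\,\|h_\nu\|_1\Big].$$
All probabilities are positive. So for large $B$, the minimum is attained at $h=0$ whenever $\Psi(x,0)<\infty$. □

Put
$$d:=\min\{r-1,q\},\qquad u:=\min\{r,\max\{0,q-r+1\}\}.$$
Then $d+u\le q$ and $\beta^2=d\beta+u$.

**Proposition 10.** *Let $r,q\ge2$. Using at most two nodes $\lambda_s,\mu_s$ at each level $s\ge1$ and $O(r)$ inequalities per branch, one can achieve*
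$$
\min_{y\in[0,1]^r,\ y_1=\xi}\mathcal Q_{\lambda_s}(y)=\frac{F_{M_s}(\xi)}{a_s},\qquad
\min_{y\in[0,1]^r,\ y_1=\xi,\ y_{d+1}=\eta}\mathcal Q_{\mu_s}(y)=\frac{G_s(\xi,\eta)}{b_s}. \tag{8}
$$
*Here $G_s$ is a refiner of some order $W_s$, and we have $M_s\ge\exp(c\beta^s)$ and $0<a_s,b_s\le C$.*

*Proof.* A *chain* is a function of the form
$$
H(x)=\sum_{i=1}^d\omega_iG^{(i)}(x_i,x_{i+1}),\qquad\omega_1=1,\quad\omega_{i+1}=\omega_i/(W^{(i)})^2,
$$
whose links $G^{(i)}$ are refiners of orders $W^{(i)}$. Let $W=\prod_iW^{(i)}$. By (7), minimizing $H$ over $x_2,\dots,x_d$ gives a refiner of order $W$. Hence minimizing $H(x)+\omega_{d+1}F_M(x_{d+1})$ over $x_2,\dots,x_{d+1}$ gives $F_{WM}(x_1)$.

*Level 1.* Form a chain $H$ whose links are those of Lemma 8 with $W=1$. Let every branch have cost $H(x)$ and new state $0$. Then (8) holds with $\lambda_1=\mu_1$, $M_1=W_1=2^d$ and $a_1=b_1=1$.

*From level $s$ to level $s+1$.* By (8), two kinds of branches are available.

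- A branch to $\lambda_s$ with the constraint $y_1=\alpha(x)$, where $\alpha$ is linear, has value $F_{M_s}(\alpha(x))/a_s$.
- A branch to $\mu_s$ with the constraints $y_1=x_i$ and $y_{d+1}=x_{i+1}$ has value $G_s(x_i,x_{i+1})/b_s$.

Consider a positive combination of at most $q$ terms $F_{M_s}(\alpha(x))$ and $G_s(x_i,x_{i+1})$, plus a linear function. We can realize it, up to a factor, at a node of level $s+1$. Multiply each coefficient by $a_s$ or $b_s$, according to the kind of term, and let $a$ be the sum of these products. The products divided by $a$ are the branch probabilities. The linear function divided by $a$ is charged on every branch. If there are fewer than $q$ terms, a branch is repeated and its probability is split. The cost-to-go function of the new node is the given combination divided by $a$.

A link of a chain can thus be *inherited* or *doubled*. An inherited link is $G_s$; it has order $W_s$ and takes one branch. A doubled link is given by Lemma 8; it has order $2M_s$ and takes two branches.

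At $\mu_{s+1}$ we realize a chain with $k=\min\{u,d\}$ doubled links. This takes $d+k\le q$ branches and gives
$$
W_{s+1}=(2M_s)^kW_s^{d-k}. \tag{9}
$$
If $u=0$, we set $\lambda_{s+1}=\mu_{s+1}$ and $M_{s+1}=W_{s+1}$. If $u\ge1$, we realize at $\lambda_{s+1}$ a chain with $u-1$ doubled links, plus the term $\omega_{d+1}F_{M_s}(x_{d+1})$. This takes $d+u\le q$ branches and gives
$$
M_{s+1}=(2M_s)^{u-1}W_s^{d-u+1}M_s. \tag{10}
$$

*Growth.* If $u=0$, then $M_{s+1}=M_s^d$ and $\beta=d$. If $u=r$, then $M_{s+1}\ge M_s^r$ and $\beta=r$. Otherwise $1\le u\le d$, and we claim that
$$
\log W_s\ge c\beta^s\cdot\beta,\qquad\log M_s\ge c\beta^s(\beta+1).
$$
This holds at $s=1$ if $c$ is small. It is preserved by (9) and (10), because
$$
u(\beta+1)+(d-u)\beta=\beta^2,\qquad u(\beta+1)+(d-u+1)\beta=\beta(\beta+1).
$$

*Normalization.* The coefficients used at one node sum to at most $\sum_{i=1}^{d+1}\omega_i$. Therefore
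$$
\max\{a_{s+1},b_{s+1}\}\le\big(1+d\min\{M_s,W_s\}^{-2}\big)\max\{a_s,b_s\}.
$$
We have $W_s=M_s$ if $u=0$, and $W_{s+1}\ge M_s$ otherwise. So the product of these factors converges. □

## 3.3 The first stages

*Proof of the lower bounds in Theorem 1.* At level $s+1$, place a node whose branches all lead to $\lambda_s$ with the constraint $y_1=x_1$. Its cost-to-go function on $[0,1]^r$ is $F_{M_s}(x_1)/a_s$. With Lemma 9, this gives $P(s+1)\ge M_s$, which is the lower bound on $P$.

All remaining stages have one node, equally likely branches and zero costs. In each of the next $r-1$ levels, one branch shifts the coordinates cyclically and the others leave the state unchanged. At level $s+r$ we obtain
$$
\mathcal Q(x)=\frac1{a_s}\sum_{i=1}^r\theta_iF_{M_s}(x_i),\qquad\theta_i\ge q^{-r},\quad x\in[0,1]^r.
$$

Choose $s_0=\log T/\log\beta+O(1)$ such that $M_s\ge2N$ for all $s\ge s_0$. Let $\tau$ be the largest multiple of $r$ with $\tau\le T-r-s_0$, and take $s=T-r-\tau$. In each of the first $\tau$ stages, branch $j\in\{0,\dots,q-1\}$ prescribes
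$$
y=\big(x_2,\dots,x_r,(x_1+j)/q\big).
$$

Start at $x^0=(\frac12,\dots,\frac12)$ and put $n=q^{\tau/r}$. At stage $\tau$, the state is uniformly distributed on the grid
$$
Z=\{(i+\tfrac12)/n:\ 0\le i<n\}^r,\qquad|Z|=q^\tau\ge cN/(\log N)^\gamma .
$$
The optimal value $v$ is the mean of $\mathcal Q$ over $Z$. We now apply Lemma 9. This changes neither $v$ nor $\mathcal Q$ on $[0,1]^r$, and the prescribed transitions still cost nothing.

Consider an $\varepsilon$-certificate with $\varepsilon\ge0$, and let $\mathcal Q^{LC}$ be its model at stage $\tau$. Inserting the prescribed transitions into (2) shows that $v^L$ is at most the mean of $\mathcal Q^{LC}$ over $Z$. So the nonnegative function $\mathcal Q-\mathcal Q^{LC}$ has mean at most $\varepsilon$. At least half of the points $x\in Z$ therefore have a cut $\ell$ with $(\mathcal Q-\ell)(x)\le2\varepsilon$.

Let $\xi,\xi'\in[0,1]$ with $|\xi-\xi'|\ge1/n$, and let $M\ge2n$. Since $0\le\psi\le\frac14$,
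$$
F_M(\xi)+F_M(\xi')-2F_M\Big(\frac{\xi+\xi'}2\Big)\ge\frac{(\xi-\xi')^2}2-\frac1{2M^2}\ge\frac{(\xi-\xi')^2}4. \tag{11}
$$
A cut $\ell$ is affine and lies below $\mathcal Q$. Hence, for $x,x'\in Z$,
$$
(\mathcal Q-\ell)(x)+(\mathcal Q-\ell)(x')\ge\mathcal Q(x)+\mathcal Q(x')-2\mathcal Q\Big(\frac{x+x'}2\Big)\ge\kappa\|x-x'\|_\infty^2,
$$
where $\kappa=q^{-r}/(4\sup_sa_s)>0$.

The grid points at which one cut has error at most $2\varepsilon$ thus have mutual distance at most $2\sqrt{\varepsilon/\kappa}$. There are at most $(1+2n\sqrt{\varepsilon/\kappa})^r$ of them. So the number of cuts at stage $\tau$ is at least
$$
\tfrac12\Big(\frac1n+2\sqrt{\varepsilon/\kappa}\Big)^{-r}.
$$
For $\varepsilon=0$ this is $|Z|/2$. For $\varepsilon>0$ it is at least $c\min\{|Z|,\varepsilon^{-r/2}\}$. □

**Remark 11.** *If $q\le r-1$ or $q\ge2r-1$, only one node per stage is reachable, so the examples are stagewise independent.*

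**Remark 12.** *In [6], cuts are kept only at selected stages. Suppose these are the multiples of a fixed $\Delta$, so that a master problem spans $\Delta$ stages. The bounds remain true, with constants depending on $\Delta$. For the upper bound, restrict the certificate of Proposition 6 to these stages. For the lower bound, choose $\tau$ divisible by $r\Delta$.*

# 4 Examples

## 4.1 Two state variables on a binary tree

For $r=q=2$ we have $d=u=1$. Up to positive factors, the two cost-to-go functions at level $s+1$ are
$$
\begin{aligned}
\mu_{s+1}:&\quad\tfrac12F_{M_s}\Big(x_1+\frac{x_2}{2M_s}\Big)+\tfrac12F_{M_s}\Big(x_1-\frac{x_2}{2M_s}\Big)-\frac{x_2}{4M_s^2},\\
\lambda_{s+1}:&\quad G_s(x_1,x_2)+W_s^{-2}F_{M_s}(x_2).
\end{aligned}
$$
The first node spends both branches on building a zigzag valley. The second leads an existing valley across the kinks of an interpolant. A valley is therefore used one stage after it is built, and this delay produces the Fibonacci recursion
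$$W_{s+1}=2M_s,\qquad M_{s+1}=W_sM_s.$$
By Proposition 5, no program satisfying Assumption 1 with $r=q=2$ achieves a larger base than $\varphi$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\log_2M_s$ | 1 | 2 | 4 | 7 | 12 | 20 | 33 |

Table 2: Number of pieces for $r=q=2$.

## 4.2 Fair coins and small coefficients

The programs of Section 3 contain very small probabilities and possibly large penalties. With six state variables, the order $N/\log N$ is reached without either. The following program is driven by independent fair coins and has relatively complete recourse. Its coefficients come from a fixed finite set of rational numbers.

Let $Y=[0,1]\times[-1,0]$. For $z=(g,a)$ and $z'=(g',a')$ in $Y$, put
$$
\chi(z,z')=a-a'+\Big(\frac{a'-g'}4-a\Big)^++\big(g'-2\min\{g,1-g\}\big)^+ .
$$
Consider sequences $z_0,\dots,z_k$ in $Y$ with given $g_0$ and with $a_k=0$. We claim that
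$$
\min\sum_{j=0}^{k-1}\chi(z_j,z_{j+1})=F_{2^k}(g_0). \tag{12}
$$

To see this, let $E_j$ be the sum of the terms from index $j$ on, and let $y_j=2\min\{g_j,1-g_j\}$. Telescoping gives $E_{j+1}\ge a_{j+1}$, and therefore
$$
E_j\ge(E_{j+1}-g_{j+1})/4+(g_{j+1}-y_j)^+ .
$$
The function $g\mapsto(F_M(g)-g)/4$ is nonincreasing and $\frac12$-Lipschitz on $[0,1]$, and its value at $y_j$ is $F_{2M}(g_j)$. So $E_{j+1}\ge F_M(g_{j+1})$ implies $E_j\ge F_{2M}(g_j)$. Starting from $E_k=0$, this proves the inequality "$\ge$" in (12). Equality holds for $g_{j+1}=y_j$ and $a_j=F_{2^{k-j}}(g_j)$.

We distribute this sum over a binary tree by recursive halving, as in Savitch's theorem [13]. The state is $(z^0,z^1,z^2)\in Y^3$, and $x_1$ denotes the first coordinate of $z^0$. Let $s=\lceil\log_2T\rceil$ and $\tau=T-s-1$, with $T$ large. The coin $i\in\{0,1\}$ acts as follows.

1. In the first $\tau$ stages, $x_1$ starts at $\frac12$ and moves to $(x_1+i)/2$. The other coordinates are zero.
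2. The next stage chooses any state with the same $x_1$ for which $z^2$ has second coordinate zero.
3. Each of the next $s-1$ stages moves to $(z^i,z,z^{i+1})$, where $z\in Y$ is a decision.
4. The last stage charges $\chi(z^i,z^{i+1})$. There are no other costs.

By (12), the cost-to-go function at stage $\tau$ is $2^{-s}F_M(x_1)$ with $M=2^{2^s}\ge2^{\tau+1}$. By (11), no cut is exact at two of the $2^\tau$ control points. As in Section 3.3, a $0$-certificate must be exact at all of them. It therefore has at least
$$2^\tau\ge\frac N{4\log_2N}$$
cuts.

# 5 Further Developments

We have not closed the gap for $r\le q\le2r-3$. In this range both bases, $\beta$ and $\bar\beta$, lie strictly between $r-1$ and $r$. The first open case is $r=q=3$, where they are $1+\sqrt2$ and $1+\sqrt3$. We expect the lower one to be correct.

Proposition 6 shows that a certificate of the stated size exists. It does not bound the number of cuts that a particular algorithm generates before it finds one.

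Finally, our examples use general linear stage problems. It would be of interest to know for which storage networks, such as the hydro-thermal system of [6], sharing cuts always saves a power of $N$.
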